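\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{hyp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\GG}{\mathbb G}
\newcommand{\TT}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Aa}{\mathcal A}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ee}{\mathcal E}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Gg}{\mathcal G}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Qq}{\mathcal Q}
\newcommand{\sP}{\mathsf P}
\newcommand{\sT}{\mathsf T}
\newcommand{\vt}{\vartriangle}
\newcommand{\ep}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Contiguity for BMC]{Contiguity between a generation of a bifurcating Markov chain and an independent sample}
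\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the unordered $n$-th generation of a bifurcating Markov chain with an independent sample from the invariant law $\mu$. Let $\Qq$ be the operator of the tagged chain on centred functions of $L^2(\mu)$, and $\alpha$ its spectral radius. When sisters are conditionally i.i.d., $\|\Qq\|<1$ and the initial law is absolutely continuous with respect to $\mu$, we prove a dichotomy. If $2\alpha^2<1$ and $\tr[(\Qq^*\Qq)^2]<\infty$, the two samples are mutually contiguous, with an explicit limiting likelihood ratio. Otherwise they are asymptotically singular. No transition density is required. For dependent sisters with a square integrable, non-degenerate conditional density, the threshold is again $2\alpha^2<1$. At and beyond it, if the slow eigenfunctions have all moments, the generation is contiguous to an independent sample from a random law with finitely many parameters. When contiguity to the $\mu$-sample holds, every rate in probability for a symmetric estimator and every countable Donsker class carries over from independent data to the tree.
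\end{abstract}

\maketitle

\section{Introduction}

We begin with the model and with the operators in which the results are expressed. Traits take their values in a Polish space $S$.

\subsection{The binary tree}
The $n$-th generation is $\GG_n=\{0,1\}^n$, and $\TT=\bigcup_{n\ge0}\GG_n$ has root $\emptyset$. The daughters $u0$ and $u1$ of $u$ are called sisters. We always write $N=2^n$.

\subsection{Bifurcating Markov chains}
Let $\nu$ be a probability on $S$ and $\Pp$ a Markov kernel from $S$ to $S^2$.

\begin{defi}
The process $(X_u)_{u\in\TT}$ is a bifurcating Markov chain (BMC) if $X_\emptyset$ has law $\nu$ and if, given the $\sigma$-field $\Ff_n$ of generations $0,\dots,n$, the pairs $(X_{u0},X_{u1})$, $u\in\GG_n$, are independent with laws $\Pp(X_u,\cdot)$.
\end{defi}

\subsection{Operators attached to the chain}
Let $\Pp^s(x,dy,dz)=\frac12(\Pp(x,dy,dz)+\Pp(x,dz,dy))$. Both marginals of $\Pp^s$ equal the kernel $\Qq$ of the tagged chain. We fix a $\Qq$-invariant probability $\mu$, and set $X_u^\vt=(X_u,X_{u0},X_{u1})$ and $\mu^\vt=\mu(dx)\Pp(x,dy,dz)$.

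Let $H$ be the space of real centred functions in $L^2(\mu)$. Norms, adjoints and traces of operators refer to $H$. The \emph{ergodicity rate} $\alpha$ is the spectral radius of $\Qq$ on $H$. For $f\in H$ we put
\[
W_n(f)=N^{-1/2}\sum_{u\in\GG_n}f(X_u).
\]
Let $(X,Y,Y')$ have law $\mu(dx)\Pp^s(x,\cdot)$. Define $K:H\to L^2(\mu(dx)\Qq(x,dy))$ and operators $R,\Gamma$ on $H$ by
\[
Kf=\E[f(Y')\mid X,Y],\qquad \ip{Rf,g}=\E[f(Y)g(Y')],\qquad \Gamma=I+R-2\Qq^*\Qq .
\]
Thus $\ip{\Gamma f,f}=\frac12\E\operatorname{Var}(f(Y)+f(Y')\mid X)$. When $2\alpha^2<1$, we also set
\[
\Sigma=\sum_{j\ge0}2^j\Qq^{*j}\Gamma\Qq^j=I+\sum_{j\ge0}2^j\Qq^{*j}R\Qq^j .
\]

\subsection{Earlier work and aim of the paper}
Bifurcating models go back to Cowan and Staudte \cite{CS}. Guyon \cite{Guyon} proved the law of large numbers and the central limit theorem for BMCs. Deviation inequalities and adaptive estimators followed in \cite{BDG,BHO}. Bitseki Penda and Delmas \cite{BD1,BD2} showed that additive functionals change regime at $2\alpha^2=1$, the threshold of Kesten and Stigum \cite{KS}. Recently, Bitseki Penda \cite{BP} adapted to BMCs the least squares estimator of Sugiyama et al.\ \cite{Sugiyama}, together with maximal inequalities under bracketing. These bounds deteriorate as soon as the uniform ergodicity rate exceeds $1/2$.

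Each of these works rebuilds one part of the theory of independent samples. We ask when all statements in probability about symmetric statistics can be transferred at once. In other words, we ask when an unordered generation is contiguous to an independent sample.

Two lines of work are closest to this question. For finite $S$ and independent sisters, Mossel and Peres \cite{MP} proved that the unordered generation forgets the root when $2\alpha^2<1$. Without any tree, Han and Niles-Weed \cite{HNW} bounded the $\chi^2$ divergence between shuffled independent observations and an i.i.d.\ sample. The related broken sample problem was solved in \cite{BH,JWX}.

Theorem \ref{thm:A} gives a necessary and sufficient condition when sisters are conditionally i.i.d.\ and $\nu\ll\mu$. Theorem \ref{thm:B} treats dependent sisters under Assumption \ref{ass:dens}. With a moment condition, it also covers $2\alpha^2\ge1$. The first assumption below is in force throughout.

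\begin{hyp}\label{ass:basic}
We have $\|K\|<1$ and $\nu\Qq\ll\mu$.
\end{hyp}

\begin{rem}
The number $\|K\|$ is the maximal correlation between a cell and the pair formed by its mother and its sister. It equals $\|\Qq\|$ if $\Pp(x,\cdot)=\Qq(x,\cdot)^{\otimes2}$. In general,
\begin{equation}\label{eq:gap}
\|\Qq\|\vee\|R\|\le\|K\|,\qquad \Gamma\ge\tfrac12(1-\|K\|^2)I .
\end{equation}
The condition $\|K\|<1$ cannot simply be dropped. Let each daughter of $(a,b)\in\{0,1\}^2$ be $(b,c)$, with $c$ a fresh fair bit. Then $\alpha=0$, but for $n\ge1$ the number of cells with first bit $1$ is always even.
\end{rem}

\begin{hyp}\label{ass:dens}
For all $x$, $\Pp^s(x,dy,dz)=\Qq(x,dy)\,k(x,y,z)\,\mu(dz)$, where
\[
\int k(x,y,z)^2\,\mu(dx)\,\Qq(x,dy)\,\mu(dz)<\infty .
\]
\end{hyp}

\begin{rem}
Under Assumption \ref{ass:dens}, $\Qq(x,\cdot)$ has a density $q(x,\cdot)$ with respect to $\mu$, and $K$, $\Qq$, $R$ are Hilbert--Schmidt. The norm of $K$ is then attained, so $k>0$ implies Assumption \ref{ass:basic} for every $\nu$. Moreover, $\alpha$ is at most any uniform ergodicity rate in the sense of \cite{BP}: test $\Qq^mg$ against an eigenfunction of $\Qq^*$.
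\end{rem}

\section{A generation as an unordered sample}\label{sec:def}

The estimator of \cite{BP} minimizes a penalized version of the contrast
\begin{equation}\label{eq:LS}
g\longmapsto\frac1N\sum_{u\in\GG_n}\Big(\frac12\int g(X_u,y,z)^2\,dy\,dz-g(X_u^\vt)\Big).
\end{equation}
Like kernel estimators and empirical processes, it ignores the labels $u$. We therefore let $Z_n\in S^N$ be the generation $(X_u)_{u\in\GG_n}$ listed in uniformly random order, and we call $\sP_n$ its law. The Markov chain $(Z_n)$ depends on $\Pp$ only through $\Pp^s$. When studying it, we may thus assume $\Pp=\Pp^s$.

Two sequences of laws are \emph{mutually contiguous} if the same sequences of events have vanishing probability under both. They are \emph{asymptotically singular} if their total variation distance tends to $1$.

We need to allow a random reference law. Let $\Aa_n$ be $\sigma$-fields, and let $\mu_n=w_n\mu$ be $\Aa_n$-measurable probabilities with $\|w_n-1\|_\infty\le\ep_n$ for a deterministic $\ep_n\to0$. Under $\widetilde\PP_n$, given $\Aa_n$, let $y_1,\dots,y_m$ be i.i.d.\ with law $\mu_n$, where $m=m_n\to\infty$. Put
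\[
\widetilde W_n(f)=m^{-1/2}\sum_{i\le m}\big(f(y_i)-\mu_n(f)\big).
\]
Unless otherwise stated, $m=N$, $\Aa_n$ is trivial and $\mu_n=\mu$.

Let $V$ be a positive invertible operator on $H$ with $V-I$ Hilbert--Schmidt. Let $(e_j)$ be an orthonormal eigenbasis of $V$, with eigenvalues $v_j$. For $B_n\in H$, consider the Gaussian likelihood ratio
\[
\ell_{n,r}=\prod_{j\le r}v_j^{-1/2}\exp\Big(\frac{\widetilde W_n(e_j)^2}{2}-\frac{(\widetilde W_n(e_j)-\ip{B_n,e_j})^2}{2v_j}\Big).
\]
We write $L_n\simeq\ell(B_n,V)$ if $\lim_r\limsup_n\widetilde\E_n[1\wedge|L_n-\ell_{n,r}|]=0$.

Under Assumption \ref{ass:dens}, the relevant reference law is built as follows. Let $\Ee\subset H$ be the real space spanned by the generalized eigenfunctions of $\Qq^*$ whose eigenvalues have modulus at least $2^{-1/2}$. Let $\Pi_\Ee$ be the associated spectral projection. The space $\Ee$ is finite dimensional, and it is $\{0\}$ exactly when $2\alpha^2<1$. For $n\ge4$, set
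\begin{equation}\label{eq:wn}
\begin{gathered}
\bar q_n=\frac2N\sum_{u\in\GG_{n-1}}q(X_u,\cdot),\qquad \psi_n=\Pi_\Ee(\bar q_n-1),\\
w_n=1+\psi_n\ind_{\{|\psi_n|\le1/n\}}-\mu\big(\psi_n\ind_{\{|\psi_n|\le1/n\}}\big),\qquad B_n=\sqrt N\,(\bar q_n-w_n).
\end{gathered}
\end{equation}

\section{Inequalities for BMCs and for symmetrized products}

The first lemma collects what we need on additive functionals. Results of this type appear in \cite{Guyon,BD1,BD2} under other assumptions.

\begin{lem}\label{lem:lin}
\begin{enumerate}[(i)]
\item If $\nu=\mu$, then $\E W_n(f)^2\le\|f\|^2+\sum_{j<n}2^j\|\Qq^jf\|^2$ for $f\in H$.
\item If $g$ is $\mu$-integrable with values in a separable Hilbert space, then $N^{-1}\sum_{u\in\GG_n}g(X_u)\to\mu(g)$ and $N^{-1}\max_{u\in\GG_n}\|g(X_u)\|\to0$ almost surely.
\item For $f\in H$, in probability,
\[
\E[e^{iW_n(f)}\mid\Ff_{n-1}]-\exp\big(iW_{n-1}(\sqrt2\Qq f)-\tfrac12\ip{\Gamma f,f}\big)\to0 .
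\]
\item If $2\alpha^2<1$, then $W_n(f)$ converges in law to $\mathcal N(0,\ip{\Sigma f,f})$.
\item If $\sum_j2^j\|\Qq^jf\|^2=\infty$, then $|W_n(f)|\to\infty$ in probability. Such an $f\in H$ exists if $2\alpha^2\ge1$.
\end{enumerate}
\end{lem}

Next comes a maximal inequality over the most recent generations.

\begin{lem}\label{lem:window}
Assume $\Pp(x,\cdot)=\Qq(x,\cdot)^{\otimes2}$, $\nu\ll\mu$ and $2\alpha^2<1$. If $g_i\in H$ and $\sum_i\|g_i\|^2<\infty$, the following sequence is tight:
\[
\max_{1\le s\le n}\ \frac1s\sum_{j=n-s}^{n-1}\sum_iW_j(g_i)^2,\qquad n\ge1 .
\]
\end{lem}

Let $\Sym$ denote the average over all permutations of the variables. Let $\pi$ be a probability and $\varphi=(\varphi_1,\dots,\varphi_m)$ a family of centred complex functions in $L^2(\pi)$. We set
\[
L[\varphi]=\Sym\prod_{i\le m}(1+\varphi_i(y_i)),\quad p_j=m^{-j/2}\sum_i\varphi_i^{\otimes j},\quad b=p_1,\quad t=\frac1m\sum_i\|\varphi_i\|^2 .
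\]
We denote by $c$ the norm of the matrix $(\ip{\varphi_i,\varphi_j}/m)$. It is also the norm of the operator $m^{-1}\sum_i\varphi_i\otimes\bar\varphi_i$.

\begin{lem}\label{lem:perm}
If $c<1$, then $\|L[\varphi]\|^2_{L^2(\pi^{\otimes m})}\le\exp\big(\frac{\|b\|^2+2t}{1-c}\big)$. If the $\varphi_i$ are real, the same bound holds for $\E[\prod_i\eta_i^2]/(2m-1)!!$, where $\eta$ is a centred Gaussian vector with covariance $1+\ip{\varphi_i,\varphi_j}$.
\end{lem}

\begin{rem}
When $b=0$ and the $1+\varphi_i$ are densities, the first bound follows from the permanent inequality of \cite{HNW}, whose argument we adapt. The expansion behind the next lemma is classical \cite{DM}; see \cite{HLP} for its use on permanents.
\end{rem}

\begin{defi}
In the setting of Section \ref{sec:def}, a sequence $L_n$ is \emph{regular} if, for each $\ep>0$, there are finitely many bounded $f_a\in H$ and uniformly bounded $\Aa_n$-measurable coefficients $\theta_{n,a}$ such that
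\[
\limsup_n\widetilde\E_n\Big|L_n-\sum_a\theta_{n,a}e^{i\widetilde W_n(f_a)}\Big|\le\ep .
\]
\end{defi}

Let $\Cc(T,\rho)$ be the set of families, of any size, with $\|b\|^2+t\le T$ and $c\le\rho$. A \emph{compact norm} is a norm $|v|^2=\sum_i\gamma_i\ip{v,e_i}^2$, where $(e_i)$ is an orthonormal basis of $H$ and $1\le\gamma_i\to\infty$.

\begin{lem}\label{lem:approx}
Let $T<\infty$ and $\rho<1$. In (i) and (ii), $\pi=\mu$ and the families are real.
\begin{enumerate}[(i)]
\item For each $\ep>0$ there is $\delta>0$ such that $\|L[\varphi]-L[\varphi']\|_2\le\ep$ whenever $\varphi,\varphi'\in\Cc(T,\rho)$ have the same size and $\|b-b'\|^2+m^{-1}\sum_i\|\varphi_i-\varphi_i'\|^2\le\delta$.
\item For a compact norm, the functions $L[\varphi]^2$ with $\varphi\in\Cc(T,\rho)$ and $|b|^2+m^{-1}\sum_i|\varphi_i|^2\le T$ are uniformly integrable.
\item Let $\varphi^{(n)}$ be $\Aa_n$-measurable families of size $m_n$, with $\pi=\mu_n$. Assume that $(b,p_2)$ is tight in $L^2(\mu)\times L^2(\mu^{\otimes2})$, that $\max_i\|\varphi_i\|^2/m\to0$ in probability, that $\PP(t\le T,\,c\le\rho)\to1$, and that $\|L[\varphi^{(n)}]\|_1\le T$. Then $L[\varphi^{(n)}]$ is regular. The coefficients can be taken to be fixed bounded continuous functions of $(b,p_2)$.
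\end{enumerate}
\end{lem}

Regularity turns a central limit theorem into a statement on likelihood ratios.

\begin{lem}\label{lem:ident}
Let $L_n$ be a regular sequence of probability densities with respect to $\mu_n^{\otimes m}$. Let $V$ be as in Section \ref{sec:def}, and let $B_n$ be $\Aa_n$-measurable and tight in $H$. Assume that for all $f\in H$, in probability,
\[
\int L_n\,e^{i\widetilde W_n(f)}\,d\mu_n^{\otimes m}-\exp\big(i\ip{B_n,f}-\tfrac12\ip{Vf,f}\big)\to0 .
\]
Then $L_n\widetilde\PP_n$ and $\widetilde\PP_n$ are mutually contiguous, and $L_n\simeq\ell(B_n,V)$.
\end{lem}

\section{Study of the contiguity}

Our main result is the following dichotomy.

\begin{thm}\label{thm:A}
Assume that $\Pp(x,\cdot)=\Qq(x,\cdot)^{\otimes2}$, $\|\Qq\|<1$ and $\nu\ll\mu$. If
\begin{equation}\label{eq:crit}
2\alpha^2<1\qquad\text{and}\qquad\tr[(\Qq^*\Qq)^2]<\infty,
\end{equation}
then $\sP_n$ and $\mu^{\otimes N}$ are mutually contiguous, and $d\sP_n/d\mu^{\otimes N}\simeq\ell(0,\Sigma)$. In every other case they are asymptotically singular.
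\end{thm}

\begin{rem}
The trace condition says that the stationary law of two sisters has a density in $L^2(\mu^{\otimes2})$. It is weaker than the Hilbert--Schmidt property of $\Qq$, and it allows every $\Qq(x,\cdot)$ to be singular (Section \ref{sec:sphere}). In that case the law of $Z_n$ given $Z_{n-1}$ is singular too, so conditioning on the mothers cannot prove the theorem. We show instead that a typical step of reproduction contracts the $L^2$ norm of a likelihood ratio, up to a multiple of its $L^1$ norm.
\end{rem}

The second theorem allows dependent sisters and any initial law. It also identifies what replaces $\mu^{\otimes N}$ beyond the threshold.

\begin{thm}\label{thm:B}
Let Assumptions \ref{ass:basic} and \ref{ass:dens} hold.
\begin{enumerate}[(i)]
\item If $2\alpha^2<1$, then $\sP_n$ and $\mu^{\otimes N}$ are mutually contiguous, and $d\sP_n/d\mu^{\otimes N}\simeq\ell(0,\Sigma)$. The total variation distance between the laws $\sP_n$ issued from any two initial laws tends to $0$.
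\item If $2\alpha^2\ge1$, then $\sP_n$ and $\mu^{\otimes N}$ are asymptotically singular. In fact $|W_n(f)|\to\infty$ in probability for every $f\in H$ not orthogonal to $\Ee$.
\item For any $\alpha$, assume that $\Ee\subset L^p(\mu)$ for all $p<\infty$. Take $\Aa_n=\sigma(Z_{n-1})$ and $\mu_n=w_n\mu$ as in \eqref{eq:wn}. Then the law of $(Z_{n-1},Z_n)$ and $\widetilde\PP_n$ are mutually contiguous. The sequence $B_n$ is tight in $H$, and the likelihood ratio satisfies $L_n\simeq\ell(B_n,\Gamma)$.
\end{enumerate}
\end{thm}

Thus, up to contiguity, slow ergodicity acts only through the $\dim\Ee$ coordinates of $\psi_n$. By (ii), each of these directions does carry abnormal fluctuations.

\begin{cor}\label{cor:transfer}
Let $T_n$ be real symmetric statistics of the triangles $(X_u^\vt)_{u\in\GG_n}$. In (i)--(iii), assume the hypotheses of Theorem \ref{thm:A} with \eqref{eq:crit}, or those of Theorem \ref{thm:B}(i).
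\begin{enumerate}[(i)]
\item The sequence $T_n$ tends to $0$ in probability (resp.\ is tight) for the BMC if and only if it does so (resp.\ is tight) for i.i.d.\ triangles of law $\mu^\vt$.
\item Suppose that, for i.i.d.\ triangles, $T_n$ converges in law and is asymptotically independent of each $W_n(f)$. Then $T_n$ has the same limit law for the BMC.
\item For every countable $\mu^\vt$-Donsker class, $N^{-1/2}\sum_{u\in\GG_n}(g(X_u^\vt)-\mu^\vt(g))$ converges in law, in the uniform norm, to a centred Gaussian process. Its variance is $\mu(\Pp g^2-(\Pp g)^2)+\ip{\Sigma f,f}$, where $f=\Pp g-\mu^\vt(g)$ and $\Pp g(x)=\int g(x,y,z)\Pp(x,dy,dz)$.
\item Assume the hypotheses of Theorem \ref{thm:B}(iii). Suppose that $T_n\to0$ in probability for i.i.d.\ triangles of law $w_n(x)\mu^\vt(dx,dy,dz)$, for every deterministic sequence of densities with $\|w_n-1\|_\infty\le2/n$. Then $T_n\to0$ in probability for the BMC.
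\end{enumerate}
\end{cor}

\begin{rem}
Under the assumptions of (i), any rate in probability established for the minimizer of \eqref{eq:LS} from i.i.d.\ data, such as that of \cite{Sugiyama}, holds on the tree for all $\alpha<1/\sqrt2$. There is no loss at $\alpha=1/2$, and (iii) needs no entropy condition. Contiguity does not, however, transfer moment bounds or exponential inequalities. Nor do we claim that Assumption \ref{ass:dens} is necessary for dependent sisters.
\end{rem}

\section{Study of three models}

\subsection{A branching random walk without density}\label{sec:sphere}
Let $S=(\mathbb R/\mathbb Z)^3$ and let $\nu=\mu$ be uniform. Each daughter is displaced from her mother by an independent vector, uniform on the sphere of radius $\varrho>0$. The operator $\Qq$ is self-adjoint, with eigenvalues $\sin(2\pi\varrho|j|)/(2\pi\varrho|j|)$ for $j\in\mathbb Z^3\setminus\{0\}$. Their fourth powers are summable. Let $\theta_*\approx1.39$ be the positive root of $\sin\theta=\theta/\sqrt2$. By Theorem \ref{thm:A}, the generation is contiguous to a uniform sample if $2\pi\varrho>\theta_*$, and asymptotically singular to it otherwise.

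\subsection{The NBAR process}
Let $X_{ui}=f_i(X_u)+\ep_{ui}$ for $i=0,1$, with $f_0,f_1$ bounded. The noise pairs are i.i.d.\ with a non-degenerate centred Gaussian density $g$, whose marginals are $g_0,g_1$. This includes the model simulated in \cite{BP}. The Lebesgue densities of $\Qq(x,\cdot)$ and $\mu$ agree with $g_0\vee g_1$ up to factors $e^{\pm C(1+|y|)}$. The integral in Assumption \ref{ass:dens} is therefore at most
\[
C\int\frac{g(y,z)^2}{g_0(y)g_1(z)}\,e^{C(|y|+|z|)}\,dy\,dz<\infty .
\]
Also $k>0$ and $q(x,y)\le Ce^{C|y|}$, so the functions in $\Ee=\Qq^*\Ee$ have all moments. All of Theorem \ref{thm:B} applies.

\subsection{The symmetric BAR process}
Take instead $f_0(x)=f_1(x)=ax$ with $|a|<1$, and $g_0=g_1$. The stationary triangle is a non-degenerate Gaussian vector. Hence $k>0$, and the integral in Assumption \ref{ass:dens} equals $(1-\|K\|^2)^{-1}<\infty$. Here $\alpha=|a|$, and $\Ee$ is spanned by the Hermite polynomials of degree $j\ge1$ with $2a^{2j}\ge1$. Again all of Theorem \ref{thm:B} applies.

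\section{Appendix}

\subsection{Proof of Theorem \ref{thm:A}}

\subsubsection*{Step 1: the singular cases}
If $2\alpha^2\ge1$, Lemma \ref{lem:lin}(v) gives a statistic that diverges under $\sP_n$ and is tight under $\mu^{\otimes N}$.

Suppose that $2\alpha^2<1$ and $\tr[(\Qq^*\Qq)^2]=\infty$. Since $\Sigma-I\ge R=\Qq^*\Qq\ge0$, the operator $\Sigma-I$ is not Hilbert--Schmidt. By the Feldman--H\'ajek theorem \cite{Bogachev}, the centred Gaussian sequences with covariances $\Sigma$ and $I$ in an orthonormal basis then have singular laws. The total variation distance between their first $r$ coordinates thus tends to $1$ with $r$. We conclude by Lemma \ref{lem:lin}(iv), since this distance is lower semicontinuous under weak convergence. A similar argument is used in \cite{JWX}.

From now on, we assume \eqref{eq:crit}.

\subsubsection*{Step 2: an overlap kernel}
Consider $M$ mothers $x\in S^M$, and write $dx$ for $\mu^{\otimes M}(dx)$. If they are distributed as $f(x)dx$ with $f\ge0$, let $\sT f$ be the density of their $2M$ daughters in random order. It exists because the two daughters of a $\mu$-distributed mother have a density, the kernel of $\Qq^*\Qq$. The operator $\sT$ is a contraction in $L^1$. By induction, $L_n=d\sP_n/d\mu^{\otimes N}$ exists and $L_{n+1}=\sT L_n$.

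The Markov operator $\Qq\Qq^*$ is Hilbert--Schmidt. It has a symmetric kernel $\kappa\ge0$ in $L^2(\mu^{\otimes2})$. Put $\phi_z=\kappa(z,\cdot)-1\in H$ for $z\in S$. The covariance $\int\phi_z\otimes\phi_z\,\mu(dz)=(\Qq\Qq^*)^2$ has norm $\|\Qq\|^4<1$.

We call \emph{slots} the $2M$ elements $a=(i,\iota)$ of $\{1,\dots,M\}\times\{0,1\}$, and write $x_a=x_i$. Summing over permutations $\sigma$ of the slots, define the symmetric kernel
\[
\Theta(x,x')=\frac1{(2M)!}\sum_\sigma\prod_a\kappa(x_a,x'_{\sigma(a)}).
\]
Let $\Pi_D$, $D\ge1$, be the conditional expectations on an increasing generating sequence of finite partitions of $S$. Let $q_D$ and $\kappa_D$ be the kernels of $\Qq\Pi_D$ and $\Qq\Pi_D\Qq^*$. Define $\Theta_D$ like $\Theta$, with $\kappa_D$ in place of $\kappa$. Then
\begin{equation}\label{eq:TD}
\sT_Df:=\Pi_D^{\otimes2M}\sT f=\int f(x)\,\Sym\prod_aq_D(x_a,y_a)\,dx,
\end{equation}
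and $\|\sT_Df\|_2^2=\iint f(x)f(x')\Theta_D\,dx\,dx'$. Moreover,
\[
\|\kappa-\kappa_D\|_2=\|(I-\Pi_D)\Qq^*\Qq(I-\Pi_D)\|_{HS}\to0 .
\]
Each term of $\Theta$ is a product of kernels along disjoint cycles, because every variable occurs exactly twice. The $L^1$ norm of such a product is at most the product of the $L^2$ norms of its factors. Hence $\Theta_D\to\Theta$ in $L^1$ for fixed $M$. By martingale convergence, for bounded $f\ge0$,
\begin{equation}\label{eq:overlap}
\|\sT f\|_2^2=\iint f(x)f(x')\,\Theta,\qquad\|\sT f-\sT_Df\|_2^2=\iint f(x)f(x')\,(\Theta-\Theta_D).
\end{equation}
The first identity extends to all $f\ge0$ by monotone convergence.

Set $h(x)=\int\Theta\,dx'$ and $h^\lambda(x)=\int(\Theta-\lambda)_+\,dx'$. From $\Theta\le\lambda+(\Theta-\lambda)_+$ and $2f(x)f(x')\le f(x)^2+f(x')^2$, we get an inequality of Doeblin--Fortet type:
\begin{equation}\label{eq:DF}
\|\sT f\|_2^2\le\lambda\|f\|_1^2+\int f^2h^\lambda\,dx .
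\end{equation}

\subsubsection*{Step 3: bounds on $h$ and $h^\lambda$}
Since $\int\|\phi_z\|^2\mu(dz)<\infty$, there is a compact norm with $\tau:=1+\int|\phi_z|^2\mu(dz)<\infty$. Fix $\rho\in(\|\Qq\|^4,1)$. Let $b(x)$ and $c(x)$ refer to the family $(\phi_{x_i})_{i\le M}$. Let $\Gg(T,\delta)$ be the set of $x$, of any length $M$, such that
\[
|b(x)|^2\le T,\qquad\frac1M\sum_i|\phi_{x_i}|^2\le\tau,\qquad c(x)\le\rho,\qquad\frac1{M^2}\sum_i\|\phi_{x_i}\|^4\le\delta .
\]
A permutation $\sigma$ induces a pairing of the slots, by grouping the two that are sent to the same $x'_j$. Integrating in $x'$, we see that $h(x)$ is the average of $\prod_{\{a,a'\}}(1+\ip{\phi_{x_a},\phi_{x_{a'}}})$ over the $(2M-1)!!$ pairings. Wick's formula and Lemma \ref{lem:perm} give
\begin{equation}\label{eq:h}
h(x)\le\exp\Big(\frac{|b(x)|^2+2\tau}{1-\rho}\Big)\qquad\text{on }\Gg(\infty,\delta).
\end{equation}
We claim that for all $T,\eta>0$ there are $\delta,\lambda>0$ such that
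\begin{equation}\label{eq:hl}
h^\lambda\le\eta\qquad\text{on }\Gg(T,\delta).
\end{equation}

For a set $J$ of $M$ slots, let $L_J=L[(\phi_{x_a})_{a\in J}]$. Sorting the permutations according to $J=\sigma^{-1}(\{1,\dots,M\}\times\{0\})$ yields
\begin{equation}\label{eq:laplace}
\Theta(x,x')=\binom{2M}{M}^{-1}\sum_JL_J(x')L_{J^c}(x').
\end{equation}
Draw $\sigma$ with probability proportional to $\int\prod_a\kappa(x_a,x'_{\sigma(a)})\,dx'$. The probability of a given $J$ is then its share of $h(x)$ in \eqref{eq:laplace}. The weight of $\sigma$ is unchanged when the target slots $(j,0)$ and $(j,1)$ are exchanged. So, given the pairing, $J$ selects one slot from each pair by independent fair coins. For any Hilbert-valued function $v$, it follows that
\begin{equation}\label{eq:coin}
\E\Big\|\sum_{a\in J}v(x_a)-\sum_iv(x_i)\Big\|^2\le\sum_i\|v(x_i)\|^2,
\end{equation}
and likewise for $J^c$.

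Call $J$ typical if the families indexed by $J$ and by $J^c$ both satisfy $|b|^2\le T'$ and $c\le(1+\rho)/2$. Apply \eqref{eq:coin} to $\phi_z$ with the norm $|\cdot|$, and to $\phi_z\otimes\phi_z$ with the Hilbert--Schmidt norm. For $T'$ large and $\delta$ small, the atypical $J$ have arbitrarily small probability. By \eqref{eq:h}, we can make their contribution to $h(x)$ at most $\eta/2$, uniformly on $\Gg(T,\delta)$.

We always have $M^{-1}\sum_{a\in J}|\phi_{x_a}|^2\le2\tau$. By Lemma \ref{lem:approx}(ii), the functions $L_JL_{J^c}\le\frac12(L_J^2+L_{J^c}^2)$ with $J$ typical are uniformly integrable. By convexity, so are their averages. This proves \eqref{eq:hl}.

\subsubsection*{Step 4: iteration along the generations}
For $\lambda>0$, define finite random weights by
\[
A_0=1\vee\frac{d\nu}{d\mu}(X_\emptyset),\qquad A_{j+1}=\max\Big(\sqrt{2\lambda},\ A_j\sqrt{2h^\lambda(Z_j)}\Big).
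\]
Let $f_j$ and $g_j$ be the densities of the measures $\E[A_j^{-1};Z_j\in\cdot\,]$ and $\E[A_{j+1}^{-1};Z_j\in\cdot\,]$. Then $\|g_j\|_1\le(2\lambda)^{-1/2}$ and $g_j\sqrt{2h^\lambda}\le f_j$. The Markov property gives $f_{j+1}=\sT g_j$. By \eqref{eq:DF},
\[
\|f_{j+1}\|_2^2\le\tfrac12+\tfrac12\|f_j\|_2^2 .
\]
As $f_0\le1$, we get $\|f_n\|_2\le1$ for all $n$. Hence, for every event $F$ and every $a>0$,
\begin{equation}\label{eq:contig}
\sP_n(F)\le\PP(A_n>a)+a\,\mu^{\otimes N}(F)^{1/2}.
\end{equation}

Fix $\ep>0$. We have $|b(Z_j)|^2=\sum_iW_j(\gamma_i^{1/2}\Qq\Qq^*e_i)^2$. By Lemma \ref{lem:window}, there is $T$ such that each event
\[
\Omega_n=\Big\{\sum_{j=n-s}^{n-1}|b(Z_j)|^2\le Ts\ \text{ for all }1\le s\le n\Big\}
\]
has probability at least $1-\ep$. By \eqref{eq:h}, $\log(2h^\lambda)\le C_0(1+|b|^2)$ on $\Gg(\infty,\delta)$, where $C_0>0$ depends only on $\tau$ and $\rho$. Define $\eta$ by $\log(2\eta)=-2C_0(1+T)$. Take $\delta,\lambda$ from \eqref{eq:hl}, with $2T$ in place of $T$.

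By Lemma \ref{lem:lin}(ii), there is an almost surely finite $j_0$ such that $Z_j\in\Gg(\infty,\delta)$ for $j\ge j_0$. On $\Omega_n$, at least half of the indices of each window $\{n-s,\dots,n-1\}$ satisfy $|b(Z_j)|^2\le2T$. Therefore, when $n-s\ge j_0$,
\[
\sum_{j=n-s}^{n-1}\log\big(2h^\lambda(Z_j)\big)\le C_0(1+T)s+\frac s2\log(2\eta)=0 .
\]
Unfolding the recursion for $A_n$, we obtain on $\Omega_n$
\[
A_n\le\big(A_0\vee\sqrt{2\lambda}\big)\prod_{j<j_0}\Big(1\vee\sqrt{2h(Z_j)}\Big).
\]
The right side is finite and does not depend on $n$. So $\sup_n\PP(A_n>a)\le2\ep$ for some $a$. Taking $F=\{L_n>\Lambda\}$ in \eqref{eq:contig} and letting $\Lambda\to\infty$, we conclude that $(L_n)$ is uniformly integrable.

\subsubsection*{Step 5: regularity}
Fix $\ep>0$, put $M=N/2$, and choose $\Lambda$ with $\sup_n\int(L_n-\Lambda)_+\le\ep$. Let $\phi^D_z=\kappa_D(z,\cdot)-1$. Let $G$ be the set of $x\in S^M$ with the following two properties. First, both families $(\phi_{x_i})$ and $(\phi^D_{x_i})$ satisfy the bounds defining $\Gg(T,\delta)$, with $\|\cdot\|$ in place of $|\cdot|$. Second,
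\[
\|b(x)-b^D(x)\|^2+\frac1M\sum_i\|\phi_{x_i}-\phi^D_{x_i}\|^2\le\delta .
\]
Under $dx$, this last quantity has mean $2\|\kappa-\kappa_D\|_2^2$. Since $0\le\Qq\Pi_D\Qq^*\le\Qq\Qq^*$, the covariance of $\phi^D$ has no larger norm or trace than that of $\phi$. By Markov's inequality and the law of large numbers, we can fix $T$ so that $\mu^{\otimes M}(G^c)\le\ep/\Lambda$ for every $\delta$, provided $D$ and then $M$ are large enough.

Relations \eqref{eq:h} (with $\|b\|$), \eqref{eq:laplace} and \eqref{eq:coin} hold on $G$ for both $\Theta$ and $\Theta_D$. Now call $J$ typical if, on $J$ and on $J^c$, both families belong to $\Cc(T',(1+\rho)/2)$ and $\|b-b^D\|^2\le\sqrt\delta$. By \eqref{eq:coin}, for $T'$ large and then $\delta$ small, the atypical $J$ contribute arbitrarily little to $\int\Theta\,dx'$ and to $\int\Theta_D\,dx'$. For typical $J$, Lemmas \ref{lem:perm} and \ref{lem:approx}(i) make $\|L_JL_{J^c}-L^D_JL^D_{J^c}\|_1$ uniformly small as $\delta\to0$. We can thus choose $\delta$, independently of $D$ and $M$, such that
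\[
\int|\Theta-\Theta_D|(x,x')\,dx'\le\ep^2/\Lambda^2\qquad\text{for }x\in G .
\]
Fix $D$ accordingly and let $f=(L_{n-1}\wedge\Lambda)\ind_G$. By \eqref{eq:overlap}, $\|\sT f-\sT_Df\|_2\le\ep$. Hence $\|L_n-\sT_Df\|_1\le3\ep$ for large $n$.

For $x$ of law $dx$, the bounded finite dimensional family $(q_D(x_a,\cdot)-1)_a$ satisfies the hypotheses of Lemma \ref{lem:approx}(iii), with $c\to\|\Qq\Pi_D\|^2<1$. Integrating its approximants against $f\le\Lambda$ in \eqref{eq:TD} shows that $\sT_Df$ is regular. As $\ep$ is arbitrary, $L_n$ is regular.

Finally, $\Sigma\ge I$ and $\Sigma-I$ is Hilbert--Schmidt. Lemmas \ref{lem:lin}(iv) and \ref{lem:ident} complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:B}}
If $f$ is not orthogonal to $\Ee$, then $\Pi_\Ee^*f\ne0$. On the finite dimensional range of $\Pi_\Ee^*$, all eigenvalues of $\sqrt2\Qq$ have modulus at least $1$. So $(\sqrt2\Qq)^jf$ does not tend to $0$, and (ii) follows from Lemma \ref{lem:lin}(v).

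We now prove (iii) and deduce (i). Put $M=N/2$, $q_u=q(X_u,\cdot)$ and $k_u=k(X_u,X_{u0},\cdot)$. Sums and products run over $u\in\GG_{n-1}$.

\subsubsection*{Step 1: tightness}
Let $A=\Qq(I-\Pi_\Ee^*)$. For $v\in H$,
\[
\sqrt N\ip{\bar q_n-1-\psi_n,v}=\sqrt2\,W_{n-1}(Av).
\]
The operator $A$ is Hilbert--Schmidt. Its range lies in $\Ee^\perp$, where $\Qq$ has spectral radius less than $2^{-1/2}$. If $\nu=\mu$, Lemma \ref{lem:lin}(i) gives $\E W_{n-1}(Av)^2\le C\|Av\|^2$. Summing over the tails of an orthonormal basis shows that $\sqrt N(\bar q_n-1-\psi_n)$ is tight in $H$. The same lemma and $\|\Qq\|<1$ give $\|\psi_n\|=O_\PP(\beta^n)$ for some $\beta<1$. Both facts extend to any $\nu$ by the reduction that opens Section \ref{sec:prooflin}.

All $L^p$ norms are equivalent on $\Ee$. So, for $p$ large,
\[
N\|w_n-1-\psi_n\|^2\le Nn^{p-2}\|\psi_n\|_p^p\to0\quad\text{in probability}.
\]
Thus $B_n$ is tight.

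Given $\Ff_{n-1}$, the vector $\Delta_n=M^{-1/2}\sum_u(k_u-q_u)$ is a sum of independent centred terms. By Lemma \ref{lem:lin}(ii),
\[
\limsup_n\E\Big[\sum_{j>r}\ip{\Delta_n,e_j}^2\Bigm|\Ff_{n-1}\Big]\le\sum_{j>r}\|Ke_j\|^2\quad\text{for all }r\ge0 .
\]
So $\Delta_n$ is tight as well. By conditional independence and truncation, Lemma \ref{lem:lin}(ii) also holds in probability for integrable functions of $(X_u,X_{u0})$.

\subsubsection*{Step 2: the second daughters}
Given $\Ff_{n-1}$, the density of $Z_n$ with respect to $\mu_n^{\otimes N}$ is
\[
L_n=\Sym\Big(L_n'\prod_u\frac{q_u(y_u)}{w_n(y_u)}\Big),\qquad L_n'=\Sym_z\prod_u\frac{k(X_u,y_u,z_u)}{w_n(z_u)} .
\]
Here $\Sym_z$ permutes only the $z_u$. We apply Lemma \ref{lem:approx}(iii) to $\varphi_u=k_u/w_n-1$, with $m=M$ and the $\sigma$-field generated by $\Ff_{n-1}$ and the $X_{u0}$. We have $b=U_n+o_\PP(1)$, where $U_n=B_n/\sqrt2+\Delta_n$ is tight. By the law of large numbers, $p_2$ and $t$ converge to constants, $c\to\|K\|^2<1$ and $\max_u\|\varphi_u\|^2/M\to0$. So $L'_n$ is regular, with coefficients $\theta(U_n)$ for bounded continuous functions $\theta$.

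Each $\theta$ may be replaced by a linear combination of functions $e^{i\ip{v,\cdot}}$ with $v\in H$ bounded. To see this, take $\theta$ real, and approximate it by the Stone--Weierstrass theorem on a compact set containing $U_n$ with high probability. Then compose with a polynomial close to truncation at level $\|\theta\|_\infty$, which keeps the approximant bounded elsewhere.

We have $\ip{v,\Delta_n}=M^{-1/2}\sum_u\chi_u(X_{u0})$, where $\chi_u(y)=Kv(X_u,y)-\Qq v(X_u)$ is bounded and centred under $\Qq(X_u,\cdot)$. Since $\Sym$ contracts $L^1$, the density $L_n$ is approximated in $L^1(\widetilde\PP_n)$ by finite combinations, with bounded $\Ff_{n-1}$-measurable coefficients, of
\begin{equation}\label{eq:prod}
\Sym\Big(\prod_u\frac{q_u(y_u)}{w_n(y_u)}e^{i\chi_u(y_u)/\sqrt M}\ \prod_ue^{i(f(z_u)-\mu_n(f))/\sqrt M}\Big),\qquad f\in H\text{ bounded}.
\end{equation}

\subsubsection*{Step 3: all the daughters}
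Each of the $N$ factors in \eqref{eq:prod} has $\mu_n$-mean $1+O(1/M)$, uniformly. Dividing by these means changes the product by a factor bounded away from $0$ and $\infty$. It produces $L[\varphi]$, where $\varphi$ consists of the functions
\[
\frac{q_u}{w_n}\Big(1+\frac{i\chi_u}{\sqrt M}+O(M^{-1})\Big)-1
\]
and of $M$ copies of $iM^{-1/2}(f-\mu_n(f))+O(M^{-1})$. The remainders are in the supremum norm. For this family,
\[
b=\frac{B_n}2+\frac i{\sqrt2}\Big(\frac1M\sum_uq_u\chi_u+f\Big)+o_\PP(1).
\]
By Lemma \ref{lem:lin}(ii), $b$ is tight, $p_2$ and $t$ converge, $c\to\|\Qq\|^2/2$ and $\max_i\|\varphi_i\|^2/N\to0$. By Lemma \ref{lem:approx}(iii), \eqref{eq:prod} is regular. Hence so is $L_n$.

Lemma \ref{lem:lin}(iii) is the remaining hypothesis of Lemma \ref{lem:ident}, with $V=\Gamma$. This operator is admissible by \eqref{eq:gap} and because $R$ and $\Qq$ are Hilbert--Schmidt. As $L_n$, $w_n$ and $B_n$ depend on $\Ff_{n-1}$ only through $Z_{n-1}$, (iii) follows.

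If $2\alpha^2<1$, then $\mu_n=\mu$ and $d\sP_n/d\mu^{\otimes N}$ is the average of $L_n$ over $\Ff_{n-1}$. Averaging the coefficients shows that it is regular. Lemmas \ref{lem:lin}(iv) and \ref{lem:ident} apply with $V=\Sigma\ge\Gamma$. For two initial laws, the two densities are uniformly integrable and are approximated by the same $\ell_{n,r}$. Their difference therefore tends to $0$ in $L^1$. This proves (i). \qed

\subsection{Proof of Corollary \ref{cor:transfer}}
In every model considered, the triangles are obtained from the mothers by independent applications of $\Pp$. The likelihood ratio of the shuffled triangles is thus that of the mothers. This gives (i), since $T_n$ is tight exactly when $T_n/a_n\to0$ in probability for all $a_n\to\infty$.

For (ii), let $F$ be bounded, continuous and centred under the limit law. For i.i.d.\ data, $\E[F(T_n)e^{iW_n(f)}]\to0$. Regularity then gives $\E[F(T_n)L_n]\to0$.

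For (iii), asymptotic equicontinuity means that the oscillation at scale $\delta_n$ tends to $0$ in probability for all $\delta_n\downarrow0$ (see \cite{VW}). It is transferred by (i). The finite dimensional limits follow from Lemma \ref{lem:lin}(iv) and from Lindeberg's theorem, applied given $\Ff_n$ to the variables $g(X_u^\vt)-\Pp g(X_u)$.

In (iv), the convergence holds along every sequence $w_n$, hence uniformly in $w_n$. It therefore holds under $\widetilde\PP_n$, and Theorem \ref{thm:B}(iii) applies. \qed

\subsection{Proof of Lemma \ref{lem:lin}}\label{sec:prooflin}
With $\Pp=\Pp^s$, the two subtrees of the root are BMCs with initial law $\nu\Qq\ll\mu$. The law of each is absolutely continuous with respect to the stationary law. For additive functionals, almost sure convergence, tightness and uniform smallness in probability thus pass from $\nu=\mu$ to general $\nu$.

(i) Sorting pairs by their last common ancestor gives
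\[
\E W_n(f)^2=\|f\|^2+\sum_{j<n}2^j\ip{R\Qq^jf,\Qq^jf}.
\]

(ii) Let $\nu=\mu$, let $g$ be real and centred, and put $S_n=N^{-1}\sum_{u\in\GG_n}g(X_u)$. By (i) and $\|\Qq\|<1$, $S_n\to0$ in $L^1$ when $g\in L^2$. By density this holds for $g\in L^1$.

Let $\omega$ be the truncation to $[-1,1]$ and $\Phi(s)=\int_0^s\omega$. As $\Phi$ is convex with $1$-Lipschitz derivative,
\[
\tfrac12\big(\Phi(s)+\Phi(s')\big)-\Phi\big(\tfrac{s+s'}2\big)\ge\tfrac18\big(\omega(s)-\omega(s')\big)^2 .
\]
We have $S_{n+1}=(S_n'+S_n'')/2$, where $S'_n,S''_n$ are the averages over the two subtrees. Both have the law of $S_n$. Conditioning on $(X_0,X_1)$ gives $\operatorname{Cov}(\omega(S_n'),\omega(S_n''))\le\|R\|\operatorname{Var}\omega(S_n)$. Hence
\[
\E\Phi(S_n)-\E\Phi(S_{n+1})\ge\tfrac14(1-\|R\|)\operatorname{Var}\omega(S_n).
\]
Since $0\le\Phi(s)\le|s|$, these variances are summable. As $\E\omega(S_n)\to0$, we get $S_n\to0$ almost surely. The vector case follows by approximation with simple functions. The claim on the maximum follows by considering $\|g\|\ind_{\{\|g\|>s\}}$ and letting $s\to\infty$.

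(iii) Given $\Ff_{n-1}$, the difference $W_n(f)-W_{n-1}(\sqrt2\Qq f)$ is the sum of the independent centred variables $N^{-1/2}(f(X_{u0})+f(X_{u1})-2\Qq f(X_u))$. By (ii), its conditional variance tends to $\ip{\Gamma f,f}$ and Lindeberg's condition holds.

(iv) and (v) Iterating (iii), we have for each fixed $s$
\[
\E e^{iW_n(f)}=\exp\Big(-\frac12\sum_{j<s}2^j\ip{\Gamma\Qq^jf,\Qq^jf}\Big)\,\E e^{iW_{n-s}((\sqrt2\Qq)^sf)}+o(1).
\]
If $2\alpha^2<1$, then by (i) the last expectation tends to $1$ as $s\to\infty$, uniformly in $n>s$. This proves (iv). If $\sum_j2^j\|\Qq^jf\|^2=\infty$, then \eqref{eq:gap} gives $\E e^{i\theta W_n(f)}\to0$ for all $\theta\ne0$. So $|W_n(f)|\to\infty$ in probability.

Finally, suppose that $\|f\|_*^2=\sum_j2^j\|\Qq^jf\|^2$ is finite for all $f$. We use Datko's classical argument. The uniform boundedness principle gives $\|f\|^2\le\|f\|_*^2\le C\|f\|^2$. Then
\[
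\|\sqrt2\Qq f\|_*^2=\|f\|_*^2-\|f\|^2\le(1-C^{-1})\|f\|_*^2,
\]
so $2\alpha^2<1$. \qed

\subsection{Proof of Lemma \ref{lem:window}}
We may take $\nu=\mu$. Let $\xi_0=W_0$ and $\xi_j(f)=W_j(f)-W_{j-1}(\sqrt2\Qq f)$, so that $W_j(f)=\sum_{l\le j}\xi_{j-l}((\sqrt2\Qq)^lf)$. Choose $\beta\in(\sqrt2\alpha,1)$. The $\ell^2$-valued function $\Psi=(\beta^{-l}(\sqrt2\Qq)^lg_i)_{i,l}$ is square integrable. Put $\zeta_j=\|\xi_j(\Psi)\|^2$, and $\zeta_j=0$ for $j<0$. By the Cauchy--Schwarz inequality,
\[
\sum_iW_j(g_i)^2\le\frac1{1-\beta}\sum_{l\ge0}\beta^l\zeta_{j-l}.
\]
If $\sum_{j=n-s}^{n-1}\zeta_j\le Ts$ for all $s$, the sum of the right side over a window of length $s$ is at most $(1-\beta)^{-1}\sum_l\beta^lT(s+l)\le CTs$. So it suffices to prove the lemma for the sequence $\zeta_j$.

Let $\Psi_j=\Psi\ind_{\{\|\Psi\|^2\le2^j\}}$. Then
\[
\sum_j\E\|\xi_j(\Psi-\Psi_j)\|\le2\sum_j2^{j/2}\mu\big(\|\Psi\|\ind_{\{\|\Psi\|^2>2^j\}}\big)<\infty .
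\]
These terms are thus almost surely bounded, and it remains to treat $\zeta'_j=\|\xi_j(\Psi_j)\|^2$ for $j\ge1$.

Given $\Ff_{j-1}$, the vector $\xi_j(\Psi_j)$ is a sum of independent centred vectors of norm at most $2$. Their total variance is at most $V_j=2^{1-j}\sum_{u\in\GG_{j-1}}\Qq\|\Psi\|^2(X_u)$. Hence
\[
\E[\zeta_j'\mid\Ff_{j-1}]\le V_j,\qquad\E[\zeta_j'^2\mid\Ff_{j-1}]\le3V_j^2+4V_j .
\]
The variables $(\zeta'_j-\E[\zeta'_j\mid\Ff_{j-1}])\ind_{\{V_j\le v\}}$ are martingale differences. By Chebyshev's inequality,
\[
\PP\Big(\sup_jV_j\le v,\ \sum_{j=(n-s)\vee1}^{n-1}\zeta_j'>(v+T)s\Big)\le\frac{3v^2+4v}{T^2s}.
\]
We sum this bound over $s=1,2,4,\dots$, which is enough because $\zeta'_j\ge0$. Since $\sup_jV_j<\infty$ almost surely by Lemma \ref{lem:lin}(ii), the proof is complete. \qed

\subsection{Proof of Lemma \ref{lem:perm}}
Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the matrix $((1+\ip{\varphi_i,\varphi_j})/m)$. It is a rank one perturbation of $(\ip{\varphi_i,\varphi_j}/m)$. By interlacing, $\lambda_2\le c$ and $\sum_{j\ge2}\lambda_j\le t$.

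The number $\lambda_1$ is the maximum of $m^{-1}\sum_i|a+\ip{g,\varphi_i}|^2$ over constants $a$ and centred functions $g$ with $|a|^2+\|g\|^2=1$. This expression is at most $|a|^2+2|a|\|g\|\|b\|/\sqrt m+c\|g\|^2$. Therefore
\[
1\le\lambda_1\le1+\frac{\|b\|^2}{m(1-c)} .
\]

The quantity $m!\,\|L[\varphi]\|_2^2$ is the permanent of $(1+\ip{\varphi_i,\varphi_j})$. By Wick's formula it equals $\E\prod_i|\eta_i|^2$, where $\eta$ is a circular complex Gaussian vector with this covariance. Write $[z^m]$ for the coefficient of $z^m$. The arithmetic-geometric mean inequality gives
\[
\|L[\varphi]\|_2^2\le\frac1{m!}\E\Big(\frac1m\sum_i|\eta_i|^2\Big)^m=[z^m]\prod_j(1-\lambda_jz)^{-1}\le\lambda_1^m\prod_{j\ge2}(1-\lambda_j)^{-1}.
\]
The last product is at most $e^{t/(1-c)}$, which proves the first bound.

For real $\eta$, put $\omega_l=4^{-l}\binom{2l}l$ and $F(z)=\prod_{j\ge2}(1-\lambda_jz)^{-1/2}=\sum_la_lz^l$. The same inequality gives
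\[
\frac{\E\prod_i\eta_i^2}{(2m-1)!!}\le\frac1{\omega_m}[z^m]\prod_j(1-\lambda_jz)^{-1/2}\le\lambda_1^m\sum_{l\le m}\frac{\omega_{m-l}}{\omega_m}a_l .
\]
We have $\omega_{m-l}/\omega_m\le1/\omega_l\le2l+1$. So the sum is at most
\[
F(1)+2F'(1)=F(1)\Big(1+\sum_{j\ge2}\frac{\lambda_j}{1-\lambda_j}\Big)\le e^{2t/(1-c)} .
\]
This proves the second bound. \qed

\subsection{Proof of Lemma \ref{lem:approx}}
We may assume $\mu/2\le\pi\le2\mu$. For a symmetric $F\in L^2(\mu^{\otimes d})$, let $F^\circ$ be obtained by centring each variable under $\pi$. Set
\[
I_d(F)=m^{d/2}\binom md^{-1}\sum_{i_1<\dots<i_d}F^\circ(y_{i_1},\dots,y_{i_d}),
\]
with $I_d=0$ if $d>m$. The ranges of the $I_d$ are orthogonal in $L^2(\pi^{\otimes m})$, and $\|I_d(F)\|_2^2\le(2d)^d\|F\|^2$. Expanding the product gives
\[
L[\varphi]=\sum_{d\ge0}I_d(F_d),\qquad F_d=m^{-d/2}\sum_{|J|=d}\Sym\bigotimes_{i\in J}\varphi_i .
\]
We use three facts.

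(a) Choose $s>1$ with $s^2\rho<1$. Lemma \ref{lem:perm}, applied to $s\varphi$, bounds $\sum_ds^{2d}\|I_d(F_d)\|_2^2$ uniformly on $\Cc(T,\rho)$. The series can thus be truncated at a fixed degree with a uniformly small error in $L^2$.

(b) By Newton's identities, $F_d$ is a polynomial in $p_1,\dots,p_d$ for the symmetric tensor product. This polynomial does not depend on $m$.

(c) For bounded $f\in H$, the same identities express $\binom mdm^{-d}I_d(f^{\otimes d})$ as a polynomial in the sums $m^{-j/2}\sum_i(f(y_i)-\pi(f))^j$. For $j=1$ this sum is bounded in every $L^p$, and for $j\ge2$ it is bounded. As $m\to\infty$ with $\pi=\mu_n$, it tends to $\|f\|^2$ if $j=2$ and to $0$ if $j\ge3$. So $I_d(f^{\otimes d})$ is bounded in $L^4$. It is also a fixed polynomial in $\widetilde W_n(f)$, up to an error that vanishes in $L^1$ uniformly in $w_n$. Trigonometric polynomials are dense in $L^1$ of a Gaussian law, so $I_d(f^{\otimes d})$ is regular with constant coefficients, uniformly in $w_n$. Adding a constant to $f$ does not change $I_d(f^{\otimes d})$. By polarization, the tensors $f^{\otimes d}$ with $f$ bounded span a dense set of symmetric kernels.

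For (i), note that $\|p_j\|\le T^{j/2}$ and $\|p_j-p_j'\|\le j\sqrt\delta\,(2T)^{(j-1)/2}$, and apply (a) and (b).

For (ii), $p_j$ lies in the ball of radius $T^{j/2}$ of the $j$-th tensor power of $|\cdot|$, which is compact in $H^{\otimes j}$. By (b), $F_d$ stays in a compact set. By (a) and (c), $L[\varphi]$ is uniformly approximated in $L^2$ by families bounded in $L^4$.

For (iii), choose a compact set containing $(b,p_2)$ with probability at least $1-\ep$. Fix the degree in (a) for a bounded neighbourhood of this set. For $j\ge3$ we have $\|p_j\|\le t\,(\max_i\|\varphi_i\|/\sqrt m)^{j-2}\to0$. So $F_d$ is a continuous function of $(b,p_2)$, up to $o_\PP(1)$. On the compact set, and hence on a smaller neighbourhood of it, this function is uniformly close to its projection on the span of finitely many tensors $f^{\otimes d}$. By (c), we obtain an approximant of the required form on that neighbourhood. Multiply it by a continuous cutoff with values in $[0,1]$, equal to $1$ on the compact set and supported in the neighbourhood. Since $\|L[\varphi^{(n)}]\|_1\le T$, this adds at most $T\ep$ to the error. Events of vanishing probability add $o(1)$, because the approximant is bounded. \qed

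\subsection{Proof of Lemma \ref{lem:ident}}
Fix $\ep>0$ and an approximant $G_n$ of $L_n$. Since $\widetilde\E_n\widetilde W_n(f)^2\le2\|f\|^2$ for large $n$, we may move its frequencies $f_a$ into the span of $e_1,\dots,e_r$, for any large $r$. The error is then at most $2\ep$.

Along any subsequence, extract a further one on which $U_n=((\theta_{n,a})_a,B_n)$ converges in law to some $U=(\theta,B)$. Under $\widetilde\PP_n$, Lindeberg's theorem shows that $(U_n,\widetilde W_n(e_1),\dots,\widetilde W_n(e_r))$ converges to $(U,\xi)$, where $\xi$ is standard Gaussian and independent of $U$. Let $\ell_r$ and $G$ be the corresponding limits of $\ell_{n,r}$ and $G_n$. By hypothesis, the limit law under $L_n\widetilde\PP_n$ has density $\ell_r$ with respect to that of $(U,\xi)$. Testing against continuous functions bounded by $1$ gives $\E|\ell_r-G|\le2\ep$. Hence
\[
\limsup_n\widetilde\E_n\big[1\wedge|L_n-\ell_{n,r}|\big]\le4\ep\quad\text{for all large }r,
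\]
which proves $L_n\simeq\ell(B_n,V)$.

A regular sequence is uniformly integrable, so $L_n\widetilde\PP_n$ is contiguous to $\widetilde\PP_n$. For the converse, recall that $\inf_jv_j>0$ and $\sum_j(v_j-1)^2<\infty$. Given $B$, the mean and variance of $\log\ell_r$ are therefore bounded in absolute value by $C(1+\|B\|^2)$, uniformly in $r$. Since $B_n$ is tight, it follows that $\lim_{\eta\to0}\limsup_n\widetilde\PP_n(L_n<\eta)=0$. We conclude with the inequality $\widetilde\PP_n(F)\le\widetilde\PP_n(L_n<\eta)+\eta^{-1}\widetilde\E_n[L_n;F]$. \qed

\end{document}
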